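# Split Feasibility, LASSO and Matrix Games: Sharp Deterministic Complexity in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the split feasibility problem when the first set lies in the unit $\ell_1$ ball of $\mathbb R^n$ and the matrix is accessible only through products with it and its transpose. Up to absolute constants, we determine the least worst-case error of a deterministic method that uses $N$ pairs of products, provided both dimensions are at least $8(N+2)^3$. For the Euclidean residual and columns of norm at most one, this error is $\min\{N^{-1/2},N^{-3/2}\log n\}$. For the $\ell_1$-constrained LASSO objective it is the square of that quantity. For $n\times n$ zero-sum games with entries in $[-1,1]$ it is $\min\{1,(N^{-1}\log n)^{3/2}\}$, and we also settle rectangular games. The upper bounds hold in every dimension. Earlier bounds agreed only up to polylogarithmic factors in the dimensions, so the dependence on the size of the matrix was open. We also show that randomized methods need $\Omega(\log n/\log\log n)$ products to solve games to constant accuracy.

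*2020 Mathematics Subject Classification.* 47J25, 90C25, 90C60, 91A05.

*Key words and phrases.* Split feasibility problem, LASSO, zero-sum game, matrix-vector complexity, upcrossing inequality.

## 1. Introduction

Let $C\subset\mathbb R^n$ and $Q\subset\mathbb R^m$ be nonempty closed convex sets, and let $L$ be an $m\times n$ matrix. The split feasibility problem (SFP) of Censor and Elfving [5] is to

$$\text{find } x\in C\text{ such that } Lx\in Q. \tag{1.1}$$

Byrne's CQ algorithm [4] solves it using products with $L$ and $L^\top$, with a step size that depends on the spectral norm of $L$. Moudafi [16] and Izuchukwu *et al.* [11] treated versions in which the sets are described by monotone inclusions or fixed point equations.

Enyi *et al.* [6] proposed an inertial scheme for such a generalized SFP whose steps involve no operator norm. Their motivation includes the hardness of computing matrix $p$-norms [10], and their application is the LASSO problem

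$$\min_x\ \tfrac12\|Lx-q\|_2^2+\lambda\|x\|_1 . \tag{1.2}$$

They present a strong convergence theorem, but their evidence for speed is numerical. This leaves the question of how fast any iteration can be on such a problem.

To make the question precise, we define a *call* to be the evaluation of one pair $(Lx,L^\top y)$, at vectors chosen by the method. We count only calls. The sets $C$ and $Q$ are given, and optimization over them is free.

As in the LASSO, we assume that $C$ lies in an $\ell_1$ ball, normalized to radius one. Distances in $\mathbb R^m$ are measured in one of two ways:

- **(E)** in the Euclidean norm, with every column of $L$ of Euclidean norm at most $1$;
- **(S)** in the supremum norm, with every entry of $L$ in $[-1,1]$.

Neither normalization involves the spectral norm. Case (S) is closely tied to the zero-sum game $\min_{x\in\Delta_n}\max_{y\in\Delta_m}\langle y,Lx\rangle$, where $\Delta_d$ denotes the probability simplex.

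For these games, multiplicative weights [8] give a duality gap $O(\sqrt{\log\min\{m,n\}/N})$ after $N$ calls. The methods of Nemirovski [18] and Nesterov [19] give $O(\sqrt{\log m\log n}/N)$. For the constrained LASSO objective, the Frank–Wolfe method [7] gives $O(1/N)$ in every dimension. FISTA [2] gives $O(1/N^2)$ with a constant that involves the spectral norm.

Karmarkar, O'Carroll and Sidford [12, 13] recently showed that $\tilde O(\varepsilon^{-2/3})$ calls suffice for gap $\varepsilon$, both in zero-sum games and in games between a simplex and a Euclidean ball. Kornowski and Shamir [14] proved the deterministic lower bound $\tilde\Omega(\varepsilon^{-2/3})$, improving on [9]. Wu and Fang [21] obtained lower bounds for randomized methods.

The tildes hide polylogarithmic factors in $m$, $n$ and $1/\varepsilon$. They therefore hide the whole dependence on the size of the problem. We know of no earlier lower bound in this model that tends to infinity with the dimension at a fixed accuracy. We address three questions.

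- Must the number of calls grow with the dimension?
- What is its exact order, jointly in the dimensions and the accuracy?
- Can that order be attained for general $C$ and $Q$, and without knowing the norm of $L$?

For $m,n\ge2$ put

$$\rho_N=\min\Big\{1,\sqrt{\frac aN}\Big\}\,\min\Big\{1,\frac bN\Big\},\qquad (a,b)=\begin{cases}(1,\ \log n)&\text{in case (E)},\\ (\log\min\{m,n\},\ \log\max\{m,n\})&\text{in case (S)}.\end{cases}\tag{1.3}$$

Our answers are as follows.

1. In every dimension, $N$ calls suffice for error $O(\rho_N)$ in the SFP and in the associated saddle point problems. They suffice for error $O(\rho_N^2)$ in the LASSO objective over the unit $\ell_1$ ball (Theorems 4.4, 5.1 and 5.3). For a consistent SFP, the norm of $L$ need not be known (Corollary 5.2).
2. If $\min\{m,n\}\ge 8(N+2)^3$, no deterministic method improves on these orders. If $\min\{m,n\}\ge((P+1)(N+2))^3$, the same is true for $N$ rounds of $P$ parallel calls (Theorem 6.1).
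3. In particular, for large $n$ and $n^{-1/3}\le\varepsilon\le1/800$, the deterministic complexity of $n\times n$ zero-sum games is $\Theta(\varepsilon^{-2/3}\log n)$, with absolute constants (Corollary 6.2).
4. At accuracy $1/4$ in such games, randomization can save at most a factor $O(\log\log n)$ (Theorem 6.3).

Thus, in high dimension, the Frank–Wolfe order $1/N$ is optimal for the constrained LASSO until $N$ reaches $\log n$. After that the optimal order is $(\log n)^2/N^3$.

Section 2 contains the preliminary lemmas. Section 3 states the algorithm and Section 4 analyses it. Section 5 treats the SFP and the LASSO, and Section 6 constructs the hard instances.

## 2. Preliminaries

The letter $c$ denotes a positive absolute constant that may change between statements. Products and square roots of vectors are taken coordinatewise.

**Definition 2.1.** A *block* is a simplex $\Delta_d$ with $d\ge 2$, or the Euclidean unit ball of $\mathbb R^d$. It carries the following data.

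| | simplex | ball |
|---|---|---|
| norms $\lVert\cdot\rVert$ and $\lVert\cdot\rVert_*$ | $\ell_1$ and $\ell_\infty$ | $\ell_2$ and $\ell_2$ |
| $\omega(z)$ | $\sum_i z_i\log(dz_i)$ | $\frac12\lVert z\rVert^2$ |
| $D(u,z)$ | $\sum_i u_i\log(u_i/z_i)$ | $\frac12\lVert u-z\rVert^2$ |
| $\lvert e\rvert_z^2$ | $\sum_i z_ie_i^2$ | $\lVert e\rVert^2$ |
| $h(u,z)$ | $2\sqrt z\,(\sqrt u-\sqrt z)$ | $u-z$ |
| size $k$ | $\lceil\log_2d\rceil$ | $1$ |

In both cases $0\le\omega\le k$.

**Lemma 2.2.** *Let $U$ be a convex subset of a block and let $\varphi:U\to\mathbb R$ be convex. If $z$ minimizes $\varphi+\omega$ on $U$, then*

$$\varphi(v)+\omega(v)\ge\varphi(z)+\omega(z)+D(v,z)\qquad\text{for all }v\in U.$$

*Proof.* Put $z_s=z+s(v-z)$ for $0<s\le1$. By convexity and minimality,

$$\varphi(v)-\varphi(z)\ge\frac{\varphi(z_s)-\varphi(z)}s\ge-\frac{\omega(z_s)-\omega(z)}s.$$

As $s\downarrow0$, the right side tends to $D(v,z)-\omega(v)+\omega(z)$. In particular, $D(v,z)$ is finite. □

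**Lemma 2.3.** *Let $u,v,z$ belong to a block, let $D=D(u,z)<\infty$, and let $e\in\mathbb R^d$. Then:*

(i) $\|u-z\|^2\le2D$ *and* $\|u-z-h(u,z)\|\le D$;

(ii) $|e|_z\le\|e\|_*$ *and* $|e|_u\le|e|_z+\|e\|_*\sqrt D$;

(iii) *if* $\|e\|_*\le1$, *then* $D(v,u)+\langle e,v-u\rangle\ge-|e|_u^2$.

*Proof.* All three assertions are immediate for the ball, so consider the simplex. The inequality $\log t\le t-1$ gives

$$\|\sqrt u-\sqrt z\|_2^2\le D.\tag{2.1}$$

Assertion (i) follows from Pinsker's inequality and the identity $u-z-h(u,z)=(\sqrt u-\sqrt z)^2$. Assertion (ii) follows from (2.1) and the triangle inequality.

For (iii), the Gibbs variational principle bounds the left side below by $-\log\sum_iu_i\exp(-e_i)-\langle e,u\rangle$. Now use $\log t\le t-1$, and $\exp(-t)\le1-t+t^2$ for $|t|\le1$. □

The next device is the new ingredient of the algorithm. It is modelled on Doob's upcrossing inequality, read path by path in the spirit of [1].

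**Definition 2.4.** Consider a simplex of size $k$. To each coordinate $i$ and each *level* $\tau\in\{2^{-1},\dots,2^{-k}\}$ attach a switch $(i,\tau)$, which is either on or off. A state of the switches defines

$$w_i=2^{-k}+\sum_{\tau:\,(i,\tau)\text{ on}}\tau,\qquad \Gamma(v)=\sum_{(i,\tau)\text{ on}}(v_i-\tau/2)_++\sum_{(i,\tau)\text{ off}}(v_i-\tau)_+ .$$

To *fit* the switches to a point $z$, turn $(i,\tau)$ on if $z_i>\tau$, turn it off if $z_i<\tau/2$, and otherwise leave it unchanged. A ball has no switches, and there we put $w_i=1$ and $\Gamma=0$.

The function $\Gamma$ is convex, and $0\le\Gamma\le k$ on the block.

**Lemma 2.5.** (i) *If the switches of a simplex are fitted to $z$, then $z_i\le w_i$ for all $i$ and $\sum_iw_i\le5$. Consequently, in either kind of block,*

$$|e|_z^2\le\sum_iw_ie_i^2,\qquad \sum_i\frac{h(u,z)_i^2}{w_i}\le4D(u,z).\tag{2.2}$$

(ii) *Suppose that $z$ minimizes $\varphi+\Gamma$ on a convex set, with $\varphi$ convex. Fit the switches to $z$, and let $s$ be the sum of the levels of the switches that change from off to on. Then $z$ also minimizes the new function $\varphi+\Gamma$, and the minimum increases by $s/2$. Moreover, $\sum_i(w_i^{\rm new}-w_i^{\rm old})_+\le s$.*

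*Proof.* (i) If no level is smaller than $z_i$, then $z_i\le2^{-k}\le w_i$. Otherwise let $\tau$ be the largest level smaller than $z_i$. The switches $(i,\tau')$ with $\tau'\le\tau$ are all on, so $w_i\ge2\tau\ge z_i$.

A switch that is on has level at most $2z_i$. Hence $w_i\le2^{-k}+4z_i$, and $\sum_i w_i\le5$. The inequalities (2.2) follow from $z\le w$ and (2.1). For a ball they are immediate.

(ii) If $(i,\tau)$ is turned on, then $z_i>\tau$, so near $z$ its term in $\Gamma$ increases by the constant $\tau/2$. If it is turned off, then $z_i<\tau/2$, so near $z$ its term is zero both before and after. Thus $\Gamma$ changes by the constant $s/2$ in a neighbourhood of $z$. The point $z$ remains a local minimizer, and by convexity a global one. The last assertion follows from the definition of $w$. □

## 3. Main contributions

We solve a saddle point problem that covers all our applications.

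**Assumptions**

(A1) The $x$-block is $\Delta_n$. The $y$-block is the Euclidean unit ball of $\mathbb R^m$ in case (E), and $\Delta_m$ in case (S). Their sizes are $k_x$ and $k_y$, and $k=\max\{k_x,k_y\}$.

(A2) $U$ and $V$ are given nonempty closed convex subsets of these blocks. The given functions $f:U\to\mathbb R$ and $g:V\to\mathbb R$ are continuous and convex.

(A3) The unknown matrix $A$ belongs to $\mathcal M$, the set of $m\times n$ matrices whose columns have norm at most one in the dual norm of the $y$-block.

Put $\mathcal L(x,y)=f(x)+\langle y,Ax\rangle-g(y)$ and

$$\operatorname{gap}(\bar x,\bar y)=\max_{y\in V}\mathcal L(\bar x,y)-\min_{x\in U}\mathcal L(x,\bar y)\ \ge0 .$$

For $v=(x,y)$ and a matrix $M$, write

$$J_Mv=(M^\top y,-Mx),\qquad\psi(v)=f(x)+g(y).$$

Then $\langle J_Mv,v\rangle=0$, and one call evaluates $J_Av$. Also,

$$\operatorname{gap}(u)=-\min_{v\in U\times V}\big[\langle J_Au,v\rangle+\psi(v)-\psi(u)\big].\tag{3.1}$$

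Superscripts $x$ and $y$ indicate the block. The current state of the switches determines

$$R(v)=\frac{\omega^x(x)+\Gamma^x(x)}{k_x}+\frac{\omega^y(y)+\Gamma^y(y)}{k_y}\in[0,4],\qquad \|M\|_w^2=\sum_{i,j}w_i^yw_j^xM_{ij}^2 .$$

Finally, put

$$\mathbf D(u,z)=\frac{D(u^x,z^x)}{k_x}+\frac{D(u^y,z^y)}{k_y}.$$

The algorithm maintains a model $M\in\mathcal M$ of $A$. To *correct $M$ at $v$* means to call $J_Av$ and then replace $M$ by its $\|\cdot\|_w$-projection onto

$$\{M'\in\mathcal M:\ J_{M'}v=J_Av\}.$$

This set is closed and convex, and it contains $A$.

**Algorithm 3.1.** *Initialization:* Choose the number $I\ge1$ of iterations, and set

$$\sigma=12/I,\qquad\bar\eta=(640\,k_xk_yk\,\sigma)^{-1/2}.$$

Start with $M=0$ and all switches off. At any moment, $W$ denotes the function

$$W(v)=R(v)+\sum_s\eta_s\big[\langle J_Au_s,v\rangle+\psi(v)-\psi(u_s)\big],\qquad v\in U\times V,\tag{3.2}$$

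where the sum runs over the terms added so far and $R$ uses the current switches. Let $z$ minimize $W$, and fit the switches to $z$.

*Iteration* $t=1,\dots,I$:

1. Correct $M$ at $z$.
2. For $\eta\ge0$, let $u(\eta)$ be the point $u\in U\times V$ that minimizes
$$v\mapsto W(v)+\eta\big[\langle J_Mu,v\rangle+\psi(v)\big].\tag{3.3}$$
If $\mathbf D(u(\bar\eta),z)\le\sigma$, take $\eta_t=\bar\eta$. Otherwise choose $\eta_t\in(0,\bar\eta)$ with $\mathbf D(u(\eta_t),z)=\sigma$. Put $u_t=u(\eta_t)$.
3. Correct $M$ at $\big(h(u_t^x,z^x),\,h(u_t^y,z^y)\big)$.
4. Call $J_Au_t$ and add the $t$-th term to (3.2). Replace $z$ by the minimizer of $W$, and fit the switches to the new $z$.

*Output:* $\bar u=T^{-1}\sum_t\eta_tu_t$, where $T=\sum_t\eta_t$.

Each iteration uses three calls. Step 2 uses none.

**Remark 3.2.** The prediction and correction structure comes from mirror prox [18]. Learning a model of the matrix, and charging prediction errors to a weighted Frobenius norm, is an idea of [12, 13]. Those papers also choose the step according to the size of the movement, as in [15].

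The difficulty is that the Frobenius weights must follow the iterates, and each increase of a weight can undo some of the learning. In [13] this is handled by a multi-point outer loop and an amortized analysis, with polylogarithmic losses. Here Lemma 2.5(ii) shows that every increase of a weight raises $\min W$ by a proportional amount. The regularizer therefore pays for the change of weights, and no logarithm is lost.

## 4. Convergence analysis

**Lemma 4.1.** *Algorithm 3.1 is well defined, and $z$ minimizes $W$ at the start of every iteration.*

*Proof.* Write $W(x,y)=W^x(x)+W^y(y)$. The condition defining $u(\eta)$ says that it is a saddle point of

$$W^x(x)+\eta f(x)+\eta\langle y,Mx\rangle-W^y(y)-\eta g(y).$$

This function is continuous and strictly convex–concave on the compact set $U\times V$. Its saddle point exists and is unique, and so it depends continuously on $\eta$.

By Lemma 2.5(ii), applied in each block, fitting the switches preserves the minimizer $z$. Hence $u(0)=z$. By Lemma 2.2, $\mathbf D(\cdot,z)$ is finite on $U\times V$, and therefore continuous there. The intermediate value theorem now provides $\eta_t$. □

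Define the potential

$$\Phi=\min W-\frac{\|A-M\|_w^2}{40k}.$$

**Lemma 4.2.** *Let $z_t$ be the value of $z$ at the start of iteration $t$. This iteration increases $\Phi$ by at least $\frac{39}{40}\mathbf D(u_t,z_t)$.*

*Proof.* Write $z=z_t$, $u=u_t$, $\eta=\eta_t$ and

$$D_x=D(u^x,z^x),\qquad D_y=D(u^y,z^y),\qquad\mathbf D=\frac{D_x}{k_x}+\frac{D_y}{k_y}\le\sigma.$$

*The model.* Step 1 projects onto a convex set containing $A$, so it does not decrease $\Phi$. Let $M$ be the model after Step 1, let $M'$ be the model after Step 3, and put $\Lambda=\|M'-M\|_w^2$. The projection inequality gives

$$\|A-M'\|_w^2\le\|A-M\|_w^2-\Lambda.\tag{4.1}$$

*The new term of $W$.* Let $W^+$ be the function (3.2) after the $t$-th term is added and before the switches are fitted. Put $e=(J_A-J_M)u$, and note that $\langle e,u\rangle=0$. Apply Lemma 2.2 blockwise, first to (3.3) and then to $W$. For every $v\in U\times V$,

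$$\begin{aligned}W^+(v)&=W(v)+\eta\big[\langle J_Mu,v\rangle+\psi(v)-\psi(u)\big]+\eta\langle e,v-u\rangle\\&\ge W(u)+\mathbf D(v,u)+\eta\langle e,v-u\rangle\\&\ge W(z)+\mathbf D+\mathbf D(v,u)+\eta\langle e,v-u\rangle .\end{aligned}\tag{4.2}$$

By Step 1, $e=(J_A-J_M)(u-z)$. Since $A,M\in\mathcal M$, Lemma 2.3(i) gives

$$\|e^y\|_*\le2\sqrt{2D_x},\qquad\|e^x\|_*\le2\sqrt{2D_y}.\tag{4.3}$$

Thus $(k_y\eta\|e^y\|_*)^2\le8k_xk_y^2\bar\eta^2\sigma\le1$, and likewise $k_x\eta\|e^x\|_*\le1$. Applying Lemma 2.3(iii) to $k_x\eta e^x$ and $k_y\eta e^y$ in (4.2), we obtain

$$\min W^+\ge\min W+\mathbf D-\eta^2\big(k_x|e^x|_{u^x}^2+k_y|e^y|_{u^y}^2\big).\tag{4.4}$$

*The prediction error.* Write $u^x-z^x=h+r$, where $h=h(u^x,z^x)$ and $\|r\|_1\le D_x$. Step 3 ensures that $Ah=M'h$. Hence

$$-e^y=(M'-M)h+(A-M)r.$$

Apply the Cauchy–Schwarz inequality in each row, together with (2.2):

$$|(M'-M)h|_{z^y}^2\le\sum_iw_i^y\Big(\sum_jw_j^x(M'-M)_{ij}^2\Big)\Big(\sum_j\frac{h_j^2}{w_j^x}\Big)\le4\Lambda D_x .$$

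Also $\|(A-M)r\|_*\le2D_x$. Lemma 2.3(ii) and (4.3) now give

$$|e^y|_{u^y}\le2\sqrt{D_x}\Big(\sqrt\Lambda+\sqrt{D_x}+\sqrt{2D_y}\Big)\le4\sqrt{D_x(\Lambda+D_x+D_y)} .$$

The same argument with the transposed matrices gives

$$|e^x|_{u^x}\le4\sqrt{D_y(\Lambda+D_x+D_y)}.$$

Since $D_x+D_y\le k\mathbf D$, the quantity subtracted in (4.4) is at most

$$16k_xk_y\bar\eta^2\,\mathbf D\,(\Lambda+D_x+D_y)\le16k_xk_y\bar\eta^2\sigma(\Lambda+k\mathbf D)=\frac{\Lambda}{40k}+\frac{\mathbf D}{40}.$$

Together with (4.1), this shows that $\Phi$ has increased by at least $\frac{39}{40}\mathbf D$ before the switches are fitted.

*The switches.* Fit the switches of the $x$-block first, and let $s$ be the sum of the levels turned on. By Lemma 2.5(ii), $\min W$ increases by $s/(2k_x)\ge s/(2k)$.

For each $j$ we have $\sum_iw_i^y(A-M')_{ij}^2\le20$. This follows from Lemma 2.5(i) in case (S), and from the bound on the columns in case (E). Hence $\|A-M'\|_w^2$ increases by at most $20s$. Since $20s/(40k)=s/(2k)$, the potential does not decrease.

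In case (S), the same argument then applies to the switches of the $y$-block. □

**Theorem 4.3.** *Under* (A1)–(A3)*, Algorithm 3.1 uses $3I$ calls, and its output satisfies*

$$\operatorname{gap}(\bar u)\le\frac{900\sqrt{k_xk_yk}}{I^{3/2}}.$$

*Proof.* After initialization, $\min W\ge0$ and $\|A\|_w^2\le25$. Hence $\Phi\ge-1$ at that point. At the end, (3.1), (3.2) and the convexity of $\psi$ give

$$\Phi\le\min W\le4-T\operatorname{gap}(\bar u).$$

Lemma 4.2 therefore yields

$$T\operatorname{gap}(\bar u)+\frac{39}{40}\sum_{t=1}^I\mathbf D(u_t,z_t)\le5 .$$

Each iteration with $\eta_t<\bar\eta$ contributes $\sigma=12/I$ to the sum, so there are at most $I/2$ such iterations. Thus $T\ge I\bar\eta/2$, and

$$\operatorname{gap}(\bar u)\le\frac{10}{I\bar\eta}=\frac{10\sqrt{7680\,k_xk_yk}}{I^{3/2}}\le\frac{900\sqrt{k_xk_yk}}{I^{3/2}}.\qquad\square$$

**Theorem 4.4.** *Under* (A1)–(A3)*, for every $N\ge1$ there is a deterministic method that uses at most $N$ calls and returns a point with gap at most $c\rho_N$.*

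*Proof.* Put $k_0=\min\{k_x,k_y\}$. Up to absolute factors,

$$\rho_N\asymp\min\Big\{1,\ \sqrt{k_0/N},\ \sqrt{k_0}\,k\,N^{-3/2}\Big\}.$$

It suffices to attain each of these three orders. A pair of minimizers of $f$ and $g$ has gap at most $2$ and needs no calls; this also covers $N<3$. Theorem 4.3 gives the third order.

The second order is classical (compare [8]), and we include the argument. Suppose that $k_0=k_y$, the other case being symmetric. We may assume that $I=\lfloor N/2\rfloor\ge k_0$, since otherwise the first order suffices. Put $\eta=\sqrt{k_0/I}\le1$ and $F_0=\omega^y$. For $t=1,\dots,I$, let $y_t$ minimize $F_{t-1}+\eta g$ on $V$, let $x_t$ minimize $\mathcal L(\cdot,y_t)$ on $U$, and set

$$F_t(y)=F_{t-1}(y)+\eta\big[\mathcal L(x_t,y_t)-\mathcal L(x_t,y)\big].$$

Each step needs two calls. Lemmas 2.2 and 2.3(iii) give $\min F_t\ge\min F_{t-1}-\eta^2$. Hence, for all $x\in U$ and $y\in V$,

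$$\sum_t\big[\mathcal L(x_t,y)-\mathcal L(x,y_t)\big]\le\sum_t\big[\mathcal L(x_t,y)-\mathcal L(x_t,y_t)\big]\le\frac{k_0}\eta+\eta I .$$

The averages of the $x_t$ and the $y_t$ therefore have gap at most $2\sqrt{k_0/I}$. □

## 5. Applications

The map $(x^+,x^-)\mapsto x^+-x^-$ takes $\Delta_{2d}$ onto the unit $\ell_1$ ball of $\mathbb R^d$. Closed convex sets and continuous convex functions pull back under this map, and a call to the lifted matrix costs one call to the original. Theorem 4.4 therefore remains valid with $\ell_1$ balls in place of simplices.

### The split feasibility problem

**Theorem 5.1.** *Let $C$ be a nonempty closed convex subset of the unit $\ell_1$ ball, and let $Q\subset\mathbb R^m$ be nonempty, closed and convex. In case* (E) *or* (S)*, a deterministic method using at most $N$ calls finds $\bar x\in C$ with*

$$\operatorname{dist}(L\bar x,Q)\le\min_{x\in C}\operatorname{dist}(Lx,Q)+c\rho_N .$$

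*Proof.* For $x\in C$, the vector $Lx$ has norm at most $1$. A point of $Q$ nearest to $Lx$ therefore has norm at most $2+\operatorname{dist}(0,Q)$. Intersecting $Q$ with the ball of this radius changes none of the distances, so we may assume that $Q$ is compact.

Let $g$ be the support function of $Q$, which is now continuous, and let $V$ be the dual unit ball. Then

$$\operatorname{dist}(Lx,Q)=\max_{y\in V}\big[\langle y,Lx\rangle-g(y)\big].$$

Apply Theorem 4.4 with $U=C$ and $f=0$. □

**Corollary 5.2.** *Let $C$ and $Q$ be as in Theorem 5.1, and suppose that* (1.1) *has a solution. Let $\|L\|$ be the largest Euclidean column norm in case* (E)*, and the largest absolute entry in case* (S)*, with no bound on it given. For $\varepsilon>0$, let $N_*$ be the least $N$ with $c\|L\|\rho_N\le\varepsilon$, where $c$ is the constant of Theorem 5.1. Then a deterministic method that does not know $\|L\|$ finds $x\in C$ with $\operatorname{dist}(Lx,Q)\le\varepsilon$ in at most $8N_*$ calls.*

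*Proof.* For $N=1,2,4,\dots$, run the method of Theorem 5.1 with $L$ and $Q$ divided by $\varepsilon/(c\rho_N)$. Abandon a run if it requires a projection onto an empty set. Otherwise test its output with one further call, and stop if the distance is at most $\varepsilon$.

The test succeeds as soon as $N\ge N_*$. The last value of $N$ is thus less than $2N_*$, and the total cost is at most $8N_*$. □

### The LASSO problem

**Theorem 5.3.** *Let $C$ be as in Theorem 5.1, let $f$ be continuous and convex on $C$, and let $q\in\mathbb R^m$. In case* (E)*, a deterministic method using at most $N$ calls minimizes*

$$F(x)=\tfrac12\|Lx-q\|_2^2+f(x)$$

*over $C$ to within*

$$c\rho_N^2=c\min\Big\{\frac1N,\ \frac{(\log n)^2}{N^3}\Big\}.$$

*Proof.* Put

$$\mathcal K(x,y)=f(x)+\langle y,Lx-q\rangle-\tfrac12\|y\|_2^2.$$

Let $x^*$ minimize $F$ on $C$, and put $F^*=F(x^*)$ and $y^*=Lx^*-q$. For all $x\in C$ and $y\in\mathbb R^m$,

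$$\mathcal K(x,y^*)\ge F^*,\qquad\mathcal K(x^*,y)=F^*-\tfrac12\|y-y^*\|_2^2.\tag{5.1}$$

We restart on shrinking dual balls. Let $r_j=2^{1-j}$ and $y_0=-q$, so that $\|y_0-y^*\|_2\le r_0/2$.

Suppose that $\|y_j-y^*\|_2\le r_j/2$. Compute a pair $(x_{j+1},y_{j+1})$ with gap at most $r_j^2/32$ for $\mathcal K$ on $C\times B(y_j,r_j)$. To do so, call $L^\top y_j$, substitute $y=y_j+r_jy'$, and divide by $r_j$. The result is a problem covered by Theorem 4.4, with required gap $r_j/32$.

By (5.1), $\frac12\|y_{j+1}-y^*\|_2^2\le r_j^2/32$. Hence $\|y_{j+1}-y^*\|_2\le r_{j+1}/2$, and the induction continues.

Next put $d=Lx_{j+1}-q-y^*$. Whenever $\|s\|_2\le r_j/2$, the point $y^*+s$ lies in $B(y_j,r_j)$, so

$$\mathcal K(x_{j+1},y^*)+\langle s,d\rangle-\tfrac12\|s\|_2^2=\mathcal K(x_{j+1},y^*+s)\le F^*+\frac{r_j^2}{32}.$$

If $\|d\|_2>r_j/2$, the choice $s=r_jd/(2\|d\|_2)$ makes the left side exceed $F^*+r_j^2/8$, which is impossible. We may therefore take $s=d$. This gives $F(x_{j+1})\le F^*+r_j^2/32$.

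It remains to count calls. By Theorem 4.4, gap $t\in(0,1]$ costs $O(\nu(t))$ calls, where

$$\nu(t)=\min\{t^{-2},\ (t^{-1}\log n)^{2/3}\}.$$

Halving $t$ multiplies $\nu(t)$ by a factor between $2^{2/3}$ and $4$. Stages $0,\dots,j$ thus cost $O(\nu(2^{-j}))$ calls in total and give error $4^{-j}/8$. Since $\nu(\rho_N)=N$, the theorem follows once $N$ exceeds an absolute constant. For smaller $N$, a minimizer of $f(x)-\langle L^\top q,x\rangle$ on $C$ costs one call and has error at most $1/2$. □

**Remark 5.4.** If $C$ lies in the $\ell_1$ ball of radius $r$, scaling multiplies the bound in Theorem 5.1 by $r\|L\|$, and the bound in Theorem 5.3 by $r^2\|L\|^2$. For $\lambda>0$, every minimizer of (1.2) has $\ell_1$ norm at most $\|q\|_2^2/(2\lambda)$. Theorem 5.3 therefore covers (1.2), with $f=\lambda\|\cdot\|_1$.

## 6. Worst-case illustrations

In place of numerical experiments, we construct instances that are hard for every method.

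The first construction answers the calls adaptively with a chain of differences, following the resisting oracles of [17, 14]. It also uses extreme points, as in the Beck–Fiala argument [3]: an extreme point of a box cut by $J$ linear equations has at most $J$ coordinates strictly between their bounds. The new feature is that each round exposes only a small fraction of the remaining columns. This produces the factor $\log n$.

**Theorem 6.1.** *Let $N,P\ge1$, put $J=(P+1)(N+2)$, and assume that $\min\{m,n\}\ge J^3$. Consider deterministic methods that use $N$ rounds of at most $P$ simultaneous calls.*

(i) *In each of the cases* (E) *and* (S)*, every such method leaves $\operatorname{dist}(L\bar x,Q)\ge\rho_N/400$ on some solvable SFP with $C=\Delta_n$ and $Q$ a single point.*

(ii) *In each case, every such method leaves a gap of at least $\rho_N/400$ on some problem* (A1)–(A3) *in which $f=g=0$ and $U,V$ are the whole blocks.*

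(iii) *In case* (E)*, every such method leaves an error of at least $\frac18(\rho_N/400)^2$ on some problem $\min_{\|x\|_1\le1}\frac12\|Lx-q\|_2^2$.*

*Proof.* Regard the output $(\bar x,\bar y)$ as the query of an extra round $N+1$, with any missing component set to zero. Put

$$\delta=\min\Big\{\frac12,\frac{\log n}{8(N+2)}\Big\},\qquad\beta=\min\Big\{1,\sqrt{\frac{\log m}{4(N+2)}}\Big\}.$$

Let $\gamma=(N+2)^{-1/2}$ in case (E), and $\gamma=\beta/2$ in case (S). Since $N+2\le3N$,

$$\frac{\delta\gamma}2\ge\frac1{400}\min\Big\{1,\frac{\log n}N\Big\}\cdot\begin{cases}N^{-1/2}&\text{in case (E)},\\ \min\{1,\sqrt{\log m/N}\}&\text{in case (S)}.\end{cases}\tag{6.1}$$

*Step 1: hidden directions.* We construct $e_1,\dots,e_{N+2}\in\mathbb R^m$ with $\|e_s\|_*\le1$, where $e_s$ is chosen once the queries of the rounds before $s$ are known. These vectors will have two properties:

- $e_s$ is orthogonal to every $y$-query of the rounds before $s$;
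- some $p$ in the $y$-block satisfies $\langle p,e_s\rangle=\gamma$ for all $s$.

In case (E), take $e_s$ to be a unit vector orthogonal to those queries and to $e_1,\dots,e_{s-1}$. This needs only $m\ge J$. Then put $p=\gamma\sum_se_s$.

In case (S), start from the uniform vector $p_1\in\Delta_m$. Given $p_s$, consider the vectors in $[-1,1]^m$ that are orthogonal to the earlier $y$-queries and to

$$p_s,\qquad p_s^2,\qquad p_se_r\quad(r<s).$$

This polytope contains $0$ and is defined by at most $J$ equations. Let $\xi_s$ be an extreme point of it, and put

$$p_{s+1}=p_s(1+\beta\xi_s).$$

Then $p_{s+1}\in\Delta_m$ and $\|p_{s+1}\|_2^2\le(1+\beta^2)\|p_s\|_2^2$. Consequently,

$$\|p_s\|_2^2\le m^{-1}\exp\big(\beta^2(N+2)\big)\le m^{-3/4}.$$

At most $J$ coordinates of $\xi_s$ differ from $\pm1$. Since $J\ge6$, their total $p_s$-mass is at most $(Jm^{-3/4})^{1/2}\le1/2$. Hence $\mu_s=\langle p_s,\xi_s^2\rangle\ge1/2$.

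Put $e_s=\xi_s/(2\mu_s)$. Then $\|e_s\|_\infty\le1$ and $\langle p_{s+1},e_s\rangle=\beta/2$. Later updates preserve this inner product, because $\xi_t\perp p_te_s$ for $t>s$. So $p=p_{N+3}$ has the required property.

*Step 2: hidden columns.* Let $S_1=\{1,\dots,n\}$. Once the queries of round $s\le N+1$ are known, consider the vectors $\theta\in[0,1]^{S_s}$ satisfying

$$\sum_{j\in S_s}(\theta_j-\delta)x_j=0$$

for $x=\mathbf 1$ and for every $x$-query of rounds $1,\dots,s$. This polytope contains $\delta\mathbf 1$. Let $\theta^s$ be an extreme point of it. Define $\varphi_s\in\mathbb R^n$ to equal $\theta^s-\delta\mathbf 1$ on $S_s$ and zero elsewhere, and put

$$S_{s+1}=\{j\in S_s:\theta^s_j=0\}.$$

At most $\delta|S_s|$ coordinates of $\theta^s$ equal $1$, and at most $J$ are fractional. Therefore

$$|S_{s+1}|+J/\delta\ge(1-\delta)\big(|S_s|+J/\delta\big).$$

Since $1-\delta\ge\exp(-2\delta)$, it follows that $|S_{N+2}|+J/\delta\ge n^{3/4}$. On the other hand, $\log n>4$ gives $1/\delta\le J$, so $J/\delta\le n^{2/3}$. Hence $S_{N+2}\ne\emptyset$.

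*Step 3: the answers.* Answer round $s$ using the matrix

$$A_s=\delta e_1\mathbf 1^\top+\sum_{r=1}^s(e_r-e_{r+1})\varphi_r^\top .$$

At the end, form the two matrices

$$A'=A_N+e_{N+1}\varphi_{N+1}^\top,\qquad A''=A_{N+1}.$$

For $r>s$, the vector $\varphi_r$ is orthogonal to the $x$-queries of round $s$, while $e_r$ and $e_{r+1}$ are orthogonal to its $y$-queries. Both $A'$ and $A''$ therefore agree exactly with all answers in rounds $1,\dots,N$.

By induction, the columns of $A_s$ indexed by $S_{s+1}$ equal $\delta e_{s+1}$. A column indexed by $j\in S_s\setminus S_{s+1}$ equals

$$\theta_j^se_s-(\theta_j^s-\delta)e_{s+1}$$

and never changes again. For $A'$ the same description holds with $e_{N+2}$ replaced by zero. Thus $A'/2$ and $A''/2$ belong to $\mathcal M$. Using $\langle p,e_r-e_{r+1}\rangle=0$, $\varphi_{N+1}\perp\bar x$ and $e_{N+2}\perp\bar y$, we obtain

$$A'\text{ has a zero column},\qquad\langle p,A'\bar x\rangle=\delta\gamma\langle\mathbf 1,\bar x\rangle,\tag{6.2}$$

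$$(A'')^\top p=\delta\gamma\mathbf 1,\qquad(A'')^\top\bar y\text{ has a zero coordinate}.\tag{6.3}$$

*Step 4: conclusion.* Each matrix $L$ below is a fixed transformation of $A'$ or $A''$. Its calls are answered by applying the same transformation to the answers of Step 3.

In case (E), and in case (S) with $m\le n$, take $L=A'/2$ and $Q=\{0\}$. By (6.2), the SFP is solvable and the game has value at most $0$, whereas $\langle p,L\bar x\rangle=\delta\gamma/2$. Together with (6.1), this proves (i) and (ii) in these cases.

In case (S) with $m>n$, carry out the construction with $m$ and $n$ exchanged, and with the roles of the $x$-queries and $y$-queries exchanged. Take $L=-(A'')^\top/2$ and $Q=\{-\frac12\delta\gamma\mathbf 1\}$. By (6.3), $p$ solves the SFP and the game has value at most $-\delta\gamma/2$. However, $L\bar x$ has a zero coordinate. This again proves (i) and (ii).

For (iii), construct $A'$ in case (E) with $m-1$ rows, and take

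$$L=\frac1{\sqrt2}\begin{pmatrix}A'/2\\ \mathbf 1^\top\end{pmatrix},\qquad q=\frac1{\sqrt2}\begin{pmatrix}0\\1\end{pmatrix}.$$

The columns of $L$ have norm at most one, and the minimum is zero. Put $\kappa=\delta\gamma/2\le1$ and $t=\langle\mathbf 1,\bar x\rangle$. By (6.2),

$$\tfrac12\|L\bar x-q\|_2^2\ge\tfrac14\big(\kappa^2t^2+(t-1)^2\big)\ge\frac{\kappa^2}{4(1+\kappa^2)}\ge\frac{\kappa^2}8.\qquad\square$$

**Corollary 6.2.** *For all sufficiently large $n$ and all $\varepsilon\in[n^{-1/3},1/800]$, the optimal worst-case number of calls for a deterministic method to reach gap $\varepsilon$ in $n\times n$ zero-sum games with entries in $[-1,1]$ is $\Theta(\varepsilon^{-2/3}\log n)$.*

*Proof.* Here $\rho_N=\min\{1,(N^{-1}\log n)^{3/2}\}$, so Theorem 4.4 gives the upper bound.

For the lower bound, take $N=\lfloor(800\varepsilon)^{-2/3}\log n\rfloor$. Then $1\le N\le n^{2/9}\log n$, so $8(N+2)^3\le n$ for large $n$. Theorem 6.1(ii) with $P=1$ gives a gap of at least $2\varepsilon$. □

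Growth with the dimension cannot be avoided by randomization either. The next proof hides a signal from matrix-vector products by adding Gaussian noise, an idea used for eigenvector problems in [20].

**Theorem 6.3.** *Let a measurable randomized method for $n\times n$ zero-sum games use at most $\log n/(5\log\log n)$ calls. Then there is a matrix with entries in $[-1,1]$ on which its output has gap at least $1/3$ with probability $1-o(1)$. The term $o(1)$ tends to zero as $n\to\infty$, uniformly over methods.*

*Proof.* Let $H$ be the largest even integer with $H^{4H}\le n$, and put $B=H^8$ and $\nu=H^{-2}$. For large $n$, the number $N$ of calls is at most $H-2$. By duplicating rows and columns, it suffices to treat $n=B^{H/2}$.

*The matrix.* Consider words of length $H$ over an alphabet of $B$ letters. A row specifies the letters in odd positions, and a column specifies those in even positions. Draw a secret word uniformly at random, and let $i^*$ and $j^*$ be its row and column.

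For $1\le r\le H$, define a matrix $\Sigma_r$ as follows. Its rows specify the odd-position letters among the first $r$, and its columns specify the even-position letters among the first $r$. It has a $1$ at the prefix of the secret word and zeros elsewhere. Put $Z_r=\Sigma_r+\nu G_r$, where all entries of all the $G_r$ are independent standard Gaussians. Define

$$A_{ij}=\sum_{r=1}^H(-1)^{r+1}Z_r(i,j),$$

where $Z_r(i,j)$ reads only the first $r$ letters of the word spelled by $(i,j)$.

Without the noise, $A_{ij}$ equals $1$ if the longest common prefix of this word and the secret word has odd length. Otherwise it equals $0$. In particular, column $j^*$ is zero, and row $i^*$ equals $1$ outside column $j^*$.

The noise in each entry has variance $H^{-3}$. With probability at least $1-2n^2\exp(-H^3/128)=1-o(1)$, it is at most $1/8$ in absolute value in every entry. On this event, $\frac89A$ has entries in $[-1,1]$. Moreover, any output with $\bar x_{j^*}\le1/4$ then has gap at least

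$$\tfrac89\big(\tfrac34-\tfrac18-\tfrac18\big)>\tfrac13.$$

By averaging, it remains to prove that $\bar x_{j^*}\le1/4$ with probability $1-o(1)$. For this we may fix the internal randomness of the method, and extend the method arbitrarily to answers that violate the bound on the entries.

*The information obtained.* Regard $Z=(Z_1,\dots,Z_H)$ as a vector in a Euclidean direct sum. For a query $(x,y)$, let $x^{(r)}$ and $y^{(r)}$ be obtained by summing the coordinates that agree in positions up to $r$. The answer is determined by the vectors $Z_rx^{(r)}$ and $Z_r^\top y^{(r)}$.

Let $E_{t,r}$ be the space spanned by all matrices of the forms $y^{(r)}v^\top$ and $u(x^{(r)})^\top$, where $u,v$ are arbitrary and $(x,y)$ ranges over the first $t$ queries. Put $E_t=\bigoplus_rE_{t,r}$, and let $\Pi_t$ be the orthogonal projection onto $E_t\ominus E_{t-1}$.

We give the method $\Pi_tZ$ at call $t$, which only increases its information. Conditionally on the secret word and the earlier observations, this vector is Gaussian, with covariance $\nu^2\Pi_t$ and mean $\Pi_t(\Sigma_1,\dots,\Sigma_H)$. Let $\mathbb P$ be the joint law of the word and the observations. Define a second law $\mathbb Q$ by replacing the mean at call $t$ with

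$$\Pi_t(\Sigma_1,\dots,\Sigma_{t+1},0,\dots,0).$$

Under $\mathbb Q$, the letters in positions greater than $t$ remain independent and uniform when we condition on the first $t$ letters and the first $t-1$ observations. For $r\ge t+2$, the row index and the column index of the nonzero entry of $\Sigma_r$ each contain such a letter. Each of these indices therefore takes any given value with conditional probability at most $1/B$.

The squared norm of the projection of $\Sigma_r$ onto $E_{t,r}$ is at most the sum of two terms. These are the squared norms of the projections of its two coordinate vectors onto the spans of the $y^{(r)}$ and of the $x^{(r)}$, respectively. Both spans have dimension at most $t$, so

$$\mathbb E_{\mathbb Q}\|\Pi_t\Sigma_r\|^2\le\frac{2t}B\qquad(r\ge t+2).$$

The projection $\Pi_t$ respects the direct sum. The chain rule for relative entropy therefore gives

$$\operatorname{KL}(\mathbb Q\,\|\,\mathbb P)=\frac1{2\nu^2}\sum_{t\le N}\ \sum_{r\ge t+2}\mathbb E_{\mathbb Q}\|\Pi_t\Sigma_r\|^2\le\frac{H^3}{B\nu^2}=\frac1H .$$

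Under $\mathbb Q$, the last letter belongs to $j^*$ and is independent of the output and the other letters. Hence $\mathbb E_{\mathbb Q}\bar x_{j^*}\le1/B$. The inequalities of Markov and Pinsker now give

$$\mathbb P(\bar x_{j^*}>1/4)\le4/B+(2H)^{-1/2}=o(1).\qquad\square$$

## 7. Conclusion

When both dimensions are at least $8(N+2)^3$, formula (1.3) gives the order of the best deterministic error after $N$ calls. It does so for split feasibility over subsets of the $\ell_1$ ball, for zero-sum games, and for games between a simplex and a Euclidean ball. Its square gives the order for the constrained LASSO. The upper bounds hold in all dimensions and for general convex constraints.

The results count matrix-vector products and assume that the auxiliary convex problems are solved exactly. We make no claim about arithmetic running time. Two questions remain open here: the exact order in smaller dimensions, and the exact joint dependence on dimension and accuracy for randomized methods.
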